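\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}

\title{\bf Deep regression learning with minibatch losses:\\
exact efficiency bounds at every batch size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A loss built from a density estimate of all the residuals can adapt to an unknown error distribution. Neural networks, however, are trained on minibatches, and the loss then sees only $m$ residuals at a time. We determine how efficient such a loss can be when the errors are independent of the predictors, the batches are reshuffled over a growing number of epochs, and the loss keeps no state between batches. The answer depends on how the Fisher information is spread over the heights of the error density, which we call its information spectrum. First, over densities bounded by $b$ whose spectra range over any open convex set, the best guaranteed efficiency is exactly one minus the supremum of a Christoffel function. If less than a fraction $\eta$ of the information lies at heights up to $b/\kappa$, this equals
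\[
(1-\eta)\tanh^2\{2(m-1)\artanh \kappa^{-1/2}\}.
\]
Second, an explicit polynomial entropy loss attains the bound as its bandwidth tends to zero. The matching impossibility result uses rapidly oscillating densities and applies to all losses of $m$ residuals. Third, as $m$ grows, one family of losses approaches full efficiency at every density bounded by $b$ with finite Fisher information. Finally, for this family and for the loss attaining the displayed value, global minimizers over ReLU networks estimate a H\"older regression function, up to an additive constant, at a nearly minimax rate without any moment condition.
\end{abstract}

\noindent{\it Keywords:} Adaptive estimation, Christoffel function, feedforward neural network, minibatch, minimum error entropy.

\section{Introduction}

We observe $n$ independent copies $(\bX_i,Y_i)$ of a pair that follows the regression model
\begin{equation}\label{model}
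Y=g^*(\bX)+\epsilon .
\end{equation}
Here $\bX\in[0,1]^d$, the function $g^*$ is unknown, and the error $\epsilon$ is independent of $\bX$ with unknown density $f$. Least squares over a feedforward neural network (FNN) estimates $g^*$ at nearly minimax rates under light-tailed errors \citep{schmidt2020,farrell2021}, and robust losses extend the theory to heavier tails \citep{shen2021,fan2022}. All these losses are sums of a fixed function of one residual. Such a function can match the log-likelihood of only a very small family of densities.

It has long been known that the likelihood can be learned from the residuals with no loss of efficiency \citep{stone1975,bickel1982}. \citet{yao2013} do this with a kernel estimate in linear regression. \citet{wang2023} carry the idea to deep learning by minimizing
\begin{equation}\label{eml}
-\frac1n\sum_{i=1}^n\log\Big\{\frac1n\sum_{j=1}^nK_h(r_i-r_j)\Big\},\qquad r_i=Y_i-g(\bX_i),
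\end{equation}
where $K_h$ is a kernel with bandwidth $h$. Their aim is an optimal loss function: one that is efficient and robust, involves nothing but the residuals, and can be handed to standard software. Recent related work studies entropy losses for networks when $f$ is known \citep{kengne2026}, learns the best convex loss by score matching \citep{feng2024}, and adapts local polynomials to the error distribution \citep{young2026}.

These adaptive methods learn the loss from a number of residuals that grows with $n$. In particular, (\ref{eml}) couples all $n$ residuals, and \citet{wang2023} use the whole sample as one batch. In ordinary network training the loss receives a batch of $m$ residuals, with $m$ fixed and small. The main known losses with $m=2$ are the Wilcoxon loss \citep{jaeckel1972} and the quadratic error entropy \citep{erdogmus2002,hu2013,fan2016}, and neither is efficient in general. Losses of several observations have also been studied for eliciting functionals other than the mean \citep{frongillo2018}. To our knowledge, the following question has not been answered for any $m\ge2$:
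\begin{quote}
Among all functions of $m$ residuals, which is the best loss when $f$ is unknown, and how efficient is it?
\end{quote}

One might expect the answer to be set by the accuracy of a density estimate from $m$ points, and hence by the smoothness of $f$. Reshuffling changes this, because it averages the noise of the single batches away. The obstacle that remains is algebraic. The expected gradient at one residual is a polynomial of degree $m-1$ in $f$, while the efficient score $-f'/f$ requires division by $f$.

We find the exact cost of this obstacle. Let $\mu_f$ be the distribution of the Fisher information over the heights of $f$. Theorem~\ref{th:main} shows that, over densities with a common bound whose $\mu_f$ ranges over an open convex set $\mcM$, the best guaranteed efficiency is
\[
1-\min_{p}\,\sup_{\mu\in\mcM}\int p^2\,d\mu ,
\]
where $p$ runs over the polynomials of degree at most $m-1$ with $p(0)=1$. If almost all the information lies at heights within a factor $\kappa\ge2$ of the bound, a batch size of order $\sqrt\kappa\,\log(1/\delta)$ is necessary and sufficient for efficiency $1-\delta$, for small $\delta$. For $\kappa=100$, no pairwise loss can guarantee $4\%$, whereas batches of $16$ can guarantee $99\%$. The optimal losses need no smoothness beyond finite Fisher information.

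Several ingredients are classical. The link between unbiased estimation and polynomials goes back to \citet{halmos1946}. Replacing entropy by a polynomial that can be estimated without bias is the method of \citet{paninski2003}, \citet{jiao2015} and \citet{wu2016}. The extremal problem in $p$ is the one that governs Krylov methods for linear equations \citep{nemirovsky1992}. The main new step is the impossibility result. It shows that nothing is gained from ranks, spacings, batch-dependent bandwidths or any other nonlocal use of the batch.

Section~2 defines minibatch losses and constructs the optimal ones. Section~3 states the efficiency bounds and the results for networks. Section~4 evaluates the bounds for common error distributions, and Section~5 discusses their scope. All proofs are in the Supplementary Material at the end.

\section{Method}

A \emph{loss of order $m$} is a measurable symmetric function $L:\R^m\to\R$ that is differentiable almost everywhere. Suppose for simplicity that $m$ divides $n$. In each of $k_n$ epochs, we split $\{1,\dots,n\}$ uniformly at random into batches of size $m$, independently of the data and of the other epochs. Let $\mathcal P_e$ be the partition in epoch $e$. The training criterion is
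\begin{equation}\label{crit}
\hat\mcR_n(g)=\frac1{k_n}\sum_{e=1}^{k_n}\frac mn\sum_{A\in\mathcal P_e}
L\big((Y_i-g(\bX_i))_{i\in A}\big).
\end{equation}
Given a class $\mcG_n$, such as a class of ReLU networks, $\hat g$ denotes any measurable choice that minimizes (\ref{crit}) over $\mcG_n$ to within $1/n$.

Let $\mcF_b$ be the set of absolutely continuous densities $f\le b$ with finite Fisher information $I(f)=\int f'^2/f$, and write $s_f=-f'/f$. The \emph{effective score} and the \emph{efficiency} of $L$ at $f$ are
\begin{equation}\label{eff}
\psi_{L,f}(y)=m\,\E\,\partial_1L(y,\epsilon_2,\dots,\epsilon_m),\qquad
\eff(L,f)=\frac{\{\E\,\psi_{L,f}(\epsilon)s_f(\epsilon)\}^2}{I(f)\,\Var\psi_{L,f}(\epsilon)} .
\end{equation}
We set $\eff(L,f)=0$ if $y\mapsto\E|\partial_1L(y,\epsilon_2,\dots,\epsilon_m)|$ is not in $L^2(f)$, or if the variance vanishes. For $m=1$ this is the usual efficiency of an M-estimator. Theorem~\ref{th:meaning} gives it the same meaning for every $m$.

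The best efficiency that can be guaranteed on a class $\mcF$ is
\begin{equation}\label{best}
\eff_m(\mcF)=\sup_{(L_\ell)}\ \inf_{f\in\mcF}\ \liminf_{\ell\to\infty}\eff(L_\ell,f),
\end{equation}
where the supremum is over all sequences of losses of order $m$. Using sequences allows a bandwidth to shrink, and no uniformity in $f$ is required. The losses may be tailored to $\mcF$.

We now construct the losses that attain (\ref{best}). Let $\mathbb P_m$ be the set of real polynomials $p$ of degree at most $m-1$ with $p(0)=1$. For $p\in\mathbb P_m$, write
\[
q(t)=\frac{1-p(t)}t=\sum_{j=2}^mc_jt^{j-2},\qquad
\Phi(t)=\sum_{j=2}^m\frac{c_jt^j}{j(j-1)},
\]
so that $\Phi''=q$. With $K_h$ the $N(0,h^2)$ density, the \emph{polynomial entropy loss} is
\begin{equation}\label{loss}
L_{p,h}(r_1,\dots,r_m)=-\sum_{j=2}^m\frac{c_j}{j(j-1)}\binom mj^{-1}
\sum_{A\subset\{1,\dots,m\},\,|A|=j}\ \int\prod_{i\in A}K_h(y-r_i)\,dy .
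\end{equation}
The integral equals $j^{-1/2}(2\pi h^2)^{-(j-1)/2}\exp\{-\sum_{i\in A}(r_i-\bar r_A)^2/(2h^2)\}$, where $\bar r_A$ is the mean over $A$. Hence $L_{p,h}$ is bounded and has bounded derivatives of all orders. For each $y$, the sums of products in (\ref{loss}) are elementary symmetric polynomials and can be evaluated in $O(m^2)$ operations. If the residuals are independent with density $v$, then
\begin{equation}\label{pop}
\E L_{p,h}=-\int\Phi(K_h*v).
\end{equation}
The formal choice $p=0$ gives $\Phi''(t)=1/t$, which corresponds to the Shannon entropy estimated by (\ref{eml}).

Two choices of $p$ are used below, for $m\ge2$. Let $T_k$ be the Chebyshev polynomial of degree $k$, and let $0<a<b$. The \emph{Chebyshev loss} and the \emph{Fej\'er loss} are given by
\begin{equation}\label{polys}
p^{\rm C}(t)=\frac{T_{m-1}\big(\frac{b+a-2t}{b-a}\big)}{T_{m-1}\big(\frac{b+a}{b-a}\big)},
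\qquad
p^{\rm F}(b\sin^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2 .
\end{equation}
Both polynomials belong to $\mathbb P_m$. Both satisfy $|p|<1$ on $(0,b]$ and $p'(0)<0$, so $q>0$ on $[0,b]$.

Like (\ref{eml}), the loss (\ref{loss}) is translation invariant: it does not change when one constant is added to all residuals. Since model (\ref{model}) also determines $g^*$ only up to a constant, we measure the error by
\[
\Delta_g=g-g^*-\E\{g(\bX)-g^*(\bX)\},\qquad \rho(g)^2=\E\,\Delta_g(\bX)^2 .
\]

\section{Large sample properties}

Let $A_n=\inf_{g\in\mcG_n}\rho(g)$ be the approximation error. Let $H_n\ge\log n$ be such that $\mcG_n$ contains a $1/n$-net in the supremum norm with at most $e^{H_n}$ elements, and put $\delta_n^2=A_n^2+H_n/n$. The statements about estimators use the following conditions.
\begin{enumerate}
\item[(C1)] Error density: $f\in\mcF_b$.
\item[(C2)] Loss and epochs: $m$ and $L$ do not depend on $n$, $L$ is translation invariant with bounded continuous derivatives of orders one to three, and $k_n\to\infty$.
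\item[(C3)] Function class: $\|g\|_\infty\le B$ for all $g\in\mcG_n\cup\{g^*\}$, and $\delta_n\to0$.
\item[(C4)] Equicontinuity: $\bX$ has a density bounded away from zero on $[0,1]^d$. All $g\in\mcG_n\cup\{g^*\}$ satisfy $|g(\bx)-g(\bx')|\le\omega(\|\bx-\bx'\|)+\omega_n$, where $\omega(t)\to0$ as $t\to0$ and $\omega_n\to0$.
\end{enumerate}
Condition (C1) involves no moments, symmetry or lower bound on $f$. Condition (C2) holds for (\ref{loss}) with fixed $h$ when $k_n\to\infty$. Condition (C4) excludes tall narrow spikes, and it is needed only for statements about constants.

\begin{thm}\label{th:meaning}
Assume (C1), (C2) and $\eff(L,f)>0$. Put $\gamma=\E\psi_{L,f}'(\epsilon)$ and $\zeta_i=\psi_{L,f}(\epsilon_i)/\gamma$. Then the $\zeta_i$ are bounded, with mean zero and variance
\[
V=\frac1{I(f)\,\eff(L,f)} .
\]
\begin{enumerate}
\item[(i)] In the linear model $g(\bx)=\btheta^\top\bx$ with $\Sigma=\operatorname{Cov}(\bX)$ nonsingular, every consistent stationary point $\hat\btheta$ of (\ref{crit}) satisfies $\sqrt n(\hat\btheta-\btheta^*)\to N(0,V\Sigma^{-1})$ in distribution.
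\item[(ii)] If (C3) and (C4) hold, then for each fixed $M$, uniformly over $g\in\mcG_n$ with $\rho(g)\le M\delta_n$,
\begin{equation}\label{expansion}
\hat\mcR_n(g)-\hat\mcR_n(g^*)=\frac\gamma2\Big\{\rho(g)^2-\frac2n\sum_{i=1}^n\zeta_i\Delta_g(\bX_i)\Big\}+o_P(\delta_n^2).
\end{equation}
\end{enumerate}
\end{thm}

The expression in braces is the local form of the least squares criterion with errors $\zeta_i$. Thus a minibatch loss acts as least squares with error variance $V$. This holds for growing network classes and needs no identifiable parametrization.

Define the \emph{information spectrum} of $f\in\mcF_b$ as the probability measure
\[
\mu_f(S)=\frac1{I(f)}\int_{\{y:\,f(y)\in S\}}\frac{f'(y)^2}{f(y)}\,dy,\qquad S\subset(0,b].
\]
We give the probability measures on $[0,b]$ the weak topology, which is metrized by the Wasserstein distance $W_1$. The Christoffel function of such a measure at the origin is
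\begin{equation}\label{christoffel}
\lambda_m(\mu)=\min_{p\in\mathbb P_m}\int p^2\,d\mu .
\end{equation}

\begin{thm}\label{th:upper}
For every $p\in\mathbb P_m$ and $f\in\mcF_b$,
\[
\liminf_{h\to0}\eff(L_{p,h},f)\ge1-\int p^2\,d\mu_f .
\]
\end{thm}

In the limit, the effective score of $L_{p,h}$ is $\{1-p(f)\}s_f$, which uses only the height and slope of $f$ at one point. The next theorem shows that no other use of the batch does better.

\begin{thm}\label{th:lower}
Let $m\ge1$ and $\eta>0$, and let $\mu$ be a probability measure on $[a,a']$, where $0<a<a'<b$. There is a distribution $\Pi$ on positive, infinitely differentiable densities in $\mcF_b$ with the following properties.
\begin{enumerate}
\item[(i)] With $\Pi$-probability at least $1-\eta$, we have $W_1(\mu_f,\mu)\le\eta$ and $\mu_f((0,t])\le\eta t$ for all $t\le a/2$.
\item[(ii)] For every loss $L$ of order $m$,
\[
\Pi\{f:\ \eff(L,f)>1-\lambda_m(\mu)+\eta\}\le\eta .
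\]
\end{enumerate}
\end{thm}

The distribution $\Pi$ is fixed before the loss is chosen, so the loss may be designed for $\Pi$ and may resolve all its scales. The proof uses only that $\partial_1L$ is a measurable function of $m$ residuals. It therefore also covers update rules that are not gradients. Theorems~\ref{th:upper} and~\ref{th:lower} lead to our main result.

\begin{thm}\label{th:main}
Let $m\ge1$, let $\mcM$ be a nonempty, relatively open, convex set of probability measures on $[0,b]$, and let $\mcF(\mcM)=\{f\in\mcF_b:\mu_f\in\mcM\}$. Then
\[
\eff_m\{\mcF(\mcM)\}=1-\sup_{\mu\in\mcM}\lambda_m(\mu)
=1-\min_{p\in\mathbb P_m}\sup_{\mu\in\mcM}\int p^2\,d\mu .
\]
The value is attained by $L_{p,h}$ as $h\to0$, where $p$ is a minimizer on the right.
\end{thm}

For $m=1$ the value is zero. For every $m$, a union bound in Theorem~\ref{th:lower} shows that the value stays the same if an oracle who knows $f$ may pick the best loss from a list of any fixed length. Tuning over a grid of fixed size therefore does not help.

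\citet{wang2023} assume that $f$ is bounded below on its support. This cannot hold exactly for a continuous density on $\R$. A natural substitute is that little of the information lies at low heights, and the answer then has a closed form.

\begin{corollary}\label{cor:cheb}
Let $m\ge2$, $\kappa>1$, $0<\eta<1$ and $\mcF=\{f\in\mcF_b:\mu_f((0,b/\kappa])<\eta\}$. Then
\[
\eff_m(\mcF)=(1-\eta)\tanh^2\{2(m-1)\artanh\kappa^{-1/2}\},
\]
and the Chebyshev loss with $a=b/\kappa$ attains this value as $h\to0$.
\end{corollary}

The Fej\'er loss needs only the upper bound $b$.

\begin{corollary}\label{cor:tail}
Let $m\ge2$. For every $f\in\mcF_b$,
\begin{equation}\label{fejer}
\liminf_{h\to0}\eff(L_{p^{\rm F},h},f)\ge1-\int\min\Big\{1,\frac{b^2}{m^4t^2}\Big\}\,d\mu_f(t),
\end{equation}
and the right side tends to one as $m\to\infty$. For $C_0>1$ and $0<\alpha\le1$, let $\mcF^{\alpha}$ be the set of $f\in\mcF_b$ with $\mu_f((0,t])\le C_0(t/b)^\alpha$ for all $t>0$. Then
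\[
(3m)^{-2\alpha}\le1-\eff_m(\mcF^{\alpha})\le\frac{2C_0}{2-\alpha}\,m^{-2\alpha}.
\]
The right inequality is achieved by the Fej\'er loss, and it also holds for $1<\alpha<2$.
\end{corollary}

The densities used in Theorem~\ref{th:lower} oscillate rapidly. Full efficiency at a fixed batch size is, however, impossible even for contaminated normal errors.

\begin{prop}\label{prop:mix}
Let $\sigma^2\ne1$. A loss of order $m$ has efficiency one at no more than $m$ of the distributions $(1-t)N(0,1)+tN(0,\sigma^2)$, $0<t<1$.
\end{prop}

Efficiency is a local property, and the loss (\ref{loss}) is not convex. The last theorem shows that its global minimizer is nevertheless close to $g^*$.

\begin{thm}\label{th:net}
Let $L=L_{p,h}$ with fixed $m\ge2$ and $h>0$. Suppose that $q>0$ on $[0,b]$, as for the Chebyshev and Fej\'er losses.
\begin{enumerate}
\item[(i)] If $f\le b$ and (C3) holds, then $\E\rho(\hat g)^2\le C(A_n^2+H_n/n)$ for any $k_n\ge1$, where $C$ depends only on $f$, $L$, $b$ and $B$.
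\item[(ii)] Under (C1)--(C4),
\[
\rho(\hat g)\le A_n+\Big\{\frac{8H_n}{n\,I(f)\,\eff(L,f)}\Big\}^{1/2}+o_P(\delta_n).
\]
\end{enumerate}
\end{thm}

Now let $g^*$ lie in a $\beta$-H\"older ball of radius $B_0<B$, and put $N_n=\lceil n^{d/(2\beta+d)}\rceil$. Let $\mcG_n$ consist of the ReLU networks bounded by $B$ with depth of order $\log n$, width of order $N_n$, and at most a multiple of $N_n\log n$ nonzero parameters, all in $[-1,1]$. With suitable constants and for large $n$, Theorem~5 of \citet{schmidt2020} gives a member of $\mcG_n$ within $O(N_n^{-\beta/d})$ of $g^*$ in the supremum norm. His Lemma~5 gives $H_n=O(N_n\log^3n)$. Substitution in Theorem~\ref{th:net}(i) yields the following rate.

\begin{corollary}\label{cor:rate}
For these networks, the Chebyshev or Fej\'er loss with any fixed $m\ge2$ and $h>0$, and any error density $f\le b$,
\[
\E\rho(\hat g)^2=O\big(n^{-2\beta/(2\beta+d)}\log^3n\big).
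\]
\end{corollary}

Up to the logarithm, this is the minimax rate under normal errors \citep{stone1982}. \citet{wang2023} state the same rate for (\ref{eml}), with the full sample as the batch and a twice differentiable density bounded below. Theorem~\ref{th:net}(i) also extends the consistency of the quadratic entropy under independent errors \citep{fan2016} to polynomial entropies. To apply part (ii), one can restrict $\mcG_n$ to the networks that satisfy the inequality in (C4) with $\omega(t)=Ct^{\min(\beta,1)}$ and $\omega_n=1/\log n$. For large $C$ and $n$, this keeps the approximating network.

\section{Examples}

The bounds can be computed exactly for several common error distributions. If $t/b$ has the Beta$(\alpha,\alpha')$ distribution under $\mu$, then Lemma~\ref{lem:chr} gives
\begin{equation}\label{beta}
\lambda_m(\mu)=\prod_{k=1}^{m-1}\frac{k(k+\alpha'-1)}{(k+\alpha)(k+\alpha+\alpha'-1)} .
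\end{equation}
Take $b=\max f$. A change of variables shows that the Laplace, logistic and Cauchy densities have spectra Beta$(1,1)$, Beta$(1,3/2)$ and Beta$(3/2,3/2)$. Table~\ref{tab} lists $1-\lambda_m(\mu_f)$ for each. By Theorem~\ref{th:main} and the upper semicontinuity of $\lambda_m$, this is the limit of $\eff_m\{\mcF(\mcM)\}$ as a $W_1$-ball $\mcM$ shrinks to $\mu_f$. The last row is the value in Corollary~\ref{cor:cheb} as $\eta\to0$.

\begin{table}[ht]
\centering
\caption{Best guaranteed efficiency by spectrum and batch size $m$.}\label{tab}
\medskip
\begin{tabular}{llcccc}
\hline
Spectrum & Efficiency & $m=2$ & $m=4$ & $m=8$ & $m=16$\\
\hline
Laplace & $1-1/m^2$ & 0.750 & 0.938 & 0.984 & 0.996\\
Logistic & $1-3/\{m(2m+1)\}$ & 0.700 & 0.917 & 0.978 & 0.994\\
Cauchy & $1-6/\{m(m+1)(2m+1)\}$ & 0.800 & 0.967 & 0.995 & 0.999\\
Any, $\kappa=100$ & $\tanh^2\{2(m-1)\artanh0.1\}$ & 0.039 & 0.290 & 0.786 & 0.990\\
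\hline
\end{tabular}
\end{table}

For normal errors, $\mu_f((0,t])=O(t\sqrt{\log(1/t)})$ as $t\to0$. By (\ref{fejer}), the Fej\'er loss falls short of full efficiency by $O(m^{-2}\sqrt{\log m})$. For Student errors with $\nu$ degrees of freedom, $\mu_f((0,t])=O(t^{(\nu+2)/(\nu+1)})$. For the $t(2)$ errors simulated by \citet{wang2023}, the same loss therefore falls short by $O(m^{-8/3})$.

\section{Concluding Remarks}

The efficient score solves the linear equation $f\cdot s=-f'$. On the classes of Theorem~\ref{th:main}, a batch of $m$ residuals is worth exactly a Krylov space of dimension $m-1$ for this equation, namely the span of $f',ff',\dots,f^{m-2}f'$. The required batch size is thus set by the range of heights that carry the information.

The results have three limits. First, they concern minimizers of (\ref{crit}), with $n$ and the number of epochs tending to infinity before $h$ tends to zero. The gradient of a single batch can be very noisy when $h$ is small or $p$ has high degree, and we do not analyze the optimization. The best efficiency at a fixed number of epochs is open. Second, the impossibility results concern losses that keep no state. They do not apply to a method that stores a density estimate from the whole sample. Third, on subclasses with a shape constraint or a fixed smoothness bound, Theorem~\ref{th:upper} still holds but may not be sharp. The exact answer for unimodal or log-concave errors is also open.

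\appendix
\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Three lemmas}

\begin{lemma}\label{lem:chr}
The function $\lambda_m$ is concave and upper semicontinuous. It is continuous at every measure with at least $m$ support points, and at every measure whose support excludes $0$. Formula (\ref{beta}) holds.
\end{lemma}

\begin{proof}
An infimum of continuous linear functions is concave and upper semicontinuous. With at least $m$ support points, the matrix $G=(\int t^{j+k}d\mu)_{0\le j,k<m}$ is positive definite, and $\lambda_m=1/(G^{-1})_{00}$ is continuous there. With fewer support points, none of them $0$, we have $\lambda_m=0$, and continuity follows from upper semicontinuity and nonnegativity.

For (\ref{beta}), take $b=1$ and $k=m-1$, and write $(x)_k=x(x+1)\cdots(x+k-1)$. The Jacobi polynomial
\[
p(t)=\frac{t^{-\alpha}(1-t)^{1-\alpha'}}{(\alpha+1)_k}\,\frac{d^k}{dt^k}\{t^{k+\alpha}(1-t)^{k+\alpha'-1}\}
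\]
lies in $\mathbb P_m$. Integration by parts shows that it is orthogonal to $t,\dots,t^k$ in $L^2(\mu)$. It is therefore the minimizer, and $\lambda_m=\int p\,d\mu$. Integrating by parts $k$ times again gives $\lambda_m=k!\,(\alpha')_k/\{(\alpha+1)_k(\alpha+\alpha')_k\}$.
\end{proof}

The next lemma is the core of the impossibility result. It quantifies how far polynomials of low degree must stay from equality in a Cauchy--Schwarz inequality. We use Theorem~8 of \citet{carbery2001}: there is an absolute constant $C$ such that, for a nonzero polynomial $W$ of degree at most $D\ge1$ in any number of independent uniform variables,
\begin{equation}\label{cw}
\Pr(|W|\le x\,\E|W|)\le CDx^{1/D},\qquad x>0 .
\end{equation}
Combining a second moment bound with (\ref{cw}) is familiar from the analysis of polynomial threshold functions; see \citet{odonnell2014}.

\begin{lemma}\label{lem:key}
Let $P$ be a polynomial that maps $[0,1]$ into $[a,a']\subset(0,\infty)$. Let $u_i$ be uniform on $[0,1]$ and $\xi_i$ uniform on $[-1,1]$, all independent, and put $t_i=P(u_i)$. Let $\mu'(dt)$ be the probability measure proportional to $t^{-1}\Pr(t_1\in dt)$. For each $\delta>0$ there is $N_0$ such that the following holds. For all $N\ge N_0$ and all polynomials $Q_1,\dots,Q_N$ of total degree at most $m-1$ in $(t_1,\xi_1,\dots,t_N,\xi_N)$, with probability at least $1-\delta$,
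\begin{equation}\label{key}
\Big(\sum_{i=1}^N\xi_iQ_i\Big)^2\le\{1-\lambda_m(\mu')+\delta\}
\Big(\sum_{i=1}^N\frac{\xi_i^2}{t_i}\Big)\Big(\sum_{i=1}^Nt_iQ_i^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $p$ attain $\lambda_m(\mu')$. It is orthogonal to $t,\dots,t^{m-1}$ in $L^2(\mu')$, so
\begin{equation}\label{orth}
\E\{p(t_1)t_1^j\}=0\quad(0\le j\le m-2),\qquad \int(1-p)^2d\mu'=1-\lambda_m(\mu').
\end{equation}
Put $W=\sum_it_iQ_i^2$, $U_i=\xi_ip(t_i)Q_i$ and $S=\sum_iU_i$. We may assume $\E W>0$, since otherwise both sides of (\ref{key}) vanish almost surely. By the Cauchy--Schwarz inequality,
\begin{equation}\label{split}
\Big|\sum_i\xi_iQ_i\Big|\le\Big[\sum_i\frac{\xi_i^2\{1-p(t_i)\}^2}{t_i}\Big]^{1/2}W^{1/2}+|S| .
\end{equation}

We next bound $S$. As a function of the pair $z_i=(t_i,\xi_i)$, the polynomial $Q_i$ is a combination of monomials $t_i^j\xi_i^k$ with $j+k\le m-1$. For each of them,
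\[
\E\{\xi_ip(t_i)\,t_i^j\xi_i^k\}=\E\xi_i^{k+1}\ \E\{p(t_i)t_i^j\}=0 .
\]
Indeed, the first factor vanishes if $k=0$, and the second vanishes by (\ref{orth}) if $k\ge1$. Hence $U_i$ has mean zero given all $z_l$ with $l\ne i$. Also, $U_i$ is a sum of functions of at most $m$ of the $z_l$. In the orthogonal decomposition $U_i=\sum_{A\subset\{1,\dots,N\}}U_{i,A}$ of \citet{hoeffding1948}, it follows that $U_{i,A}=0$ unless $i\in A$ and $|A|\le m$. Therefore
\[
\E S^2=\sum_{|A|\le m}\E\Big(\sum_{i\in A}U_{i,A}\Big)^2\le m\sum_i\E U_i^2\le C_1\E W,
\qquad C_1=m\max_{[a,a']}\frac{p(t)^2}t .
\]
Markov's inequality gives $\Pr(S^2>N^{1/4}\E W)\le C_1N^{-1/4}$. Moreover, $W$ is a polynomial in the $u_i$ and $\xi_i$ of degree at most $D=(2m-1)\max(1,\deg P)$. So (\ref{cw}) gives $\Pr(W\le N^{-1/4}\E W)\le CDN^{-1/(4D)}$. Thus $|S|\le N^{1/4}W^{1/2}$ with probability tending to one, uniformly in the $Q_i$.

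Finally, the law of large numbers and (\ref{orth}) give
\[
\frac{\sum_i\xi_i^2\{1-p(t_i)\}^2/t_i}{\sum_i\xi_i^2/t_i}\to1-\lambda_m(\mu'),\qquad
\frac{N^{1/2}}{\sum_i\xi_i^2/t_i}\to0
\]
in probability. These limits do not involve the $Q_i$. Substitution in (\ref{split}) proves (\ref{key}).
\end{proof}

The third lemma uses the averaging argument of \citet{hoeffding1963}.

\begin{lemma}\label{lem:bern}
Let $v$ be a symmetric function of $m$ observations with $|v|\le M$ and $\E v^2\le\sigma^2$. Let $\bar v$ be its average over the batches, as in (\ref{crit}). For every $x>0$,
\[
\Pr\big\{|\bar v-\E v|>\sigma\sqrt{2mx/n}+mMx/n\big\}\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
Given the partitions, each epoch contributes a mean of $n/m$ independent copies of $v$. By Jensen's inequality, the moment generating function of $\bar v$ is at most that of one such mean. Bernstein's bound on this moment generating function gives the claim.
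\end{proof}

\subsection{Proof of Theorem \ref{th:meaning}}

Write $\psi=\psi_{L,f}$. It is bounded and has a bounded derivative. Translation invariance gives $\sum_i\partial_iL=0$, so $\E\psi(\epsilon)=0$ by symmetry. Integration by parts gives $\gamma=\E\psi(\epsilon)s_f(\epsilon)$, which is nonzero because $\eff(L,f)>0$. The formula for $V$ follows. Note also that $\gamma=m\E\,\partial_1^2L(\epsilon_1,\dots,\epsilon_m)$.

Let $\hat\psi_i$ be the average over the epochs of $m\,\partial_1L$, evaluated at $\epsilon_i$ and the other errors in its batch. If the batches of $i$ in two epochs have only $i$ in common, the two terms are independent given $\epsilon_i$, with mean $\psi(\epsilon_i)$. This fails with probability at most $(m-1)^2/(n-1)$. Hence
\begin{equation}\label{psihat}
\E\,e_n^2\le C(k_n^{-1}+n^{-1})\to0,\qquad e_n^2=\frac1n\sum_{i=1}^n\{\hat\psi_i-\psi(\epsilon_i)\}^2 .
\end{equation}
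The $\hat\psi_i$ are bounded and independent of the predictors.

(i) By translation invariance we may center $\bX$. The gradient of (\ref{crit}) at $\btheta^*$ is then $-n^{-1}\sum_i\hat\psi_i\bX_i$. By (\ref{psihat}), it equals $-n^{-1}\sum_i\psi(\epsilon_i)\bX_i+o_P(n^{-1/2})$. The Hessian at $\btheta^*$ has mean $\gamma\Sigma$, since the terms with two different predictors have mean zero. It converges to this mean by Lemma~\ref{lem:bern}. The third derivatives are bounded, so a Taylor expansion of the gradient and the central limit theorem give (i).

(ii) Let $\tau_n$ be the supremum of $\|\Delta_g\|_\infty$ over $g\in\mcG_n$ with $\rho(g)\le(M+1)\delta_n$. We claim that $\tau_n\to0$. Fix $\tau>0$. If $|\Delta_g|\ge2\tau$ at some point and $n$ is large, then (C4) gives $|\Delta_g|\ge\tau$ on a ball in $[0,1]^d$ whose radius depends only on $\tau$. This bounds $\rho(g)$ away from zero, which contradicts $\delta_n\to0$.

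By translation invariance, the residuals of $g$ may be replaced by $\epsilon_i-\Delta_i$, where $\Delta_i=\Delta_g(\bX_i)$. For one batch, define
\[
v_g=L(\epsilon_1-\Delta_1,\dots,\epsilon_m-\Delta_m)-L(\epsilon_1,\dots,\epsilon_m)
+\sum_{i=1}^m\Delta_i\,\partial_iL(\epsilon_1,\dots,\epsilon_m).
\]
Then $\hat\mcR_n(g)-\hat\mcR_n(g^*)=\bar v_g-n^{-1}\sum_i\hat\psi_i\Delta_i$. The $\Delta_i$ are centered, independent of one another and independent of the errors. Taylor's theorem therefore gives
\[
|v_g|\le C\tau_n^2,\qquad \E v_g^2\le C\tau_n^2\rho(g)^2,\qquad
\E v_g=\tfrac12\gamma\rho(g)^2+O\{\tau_n\rho(g)^2\}.
\]
Apply Lemma~\ref{lem:bern} with $x=2H_n$ to all net points with $\rho(g)\le(M+1)\delta_n$. Uniformly over them, $\bar v_g=\gamma\rho(g)^2/2+O_P(\tau_n\delta_n^2)$. Next condition on the errors and the partitions. Bernstein's inequality gives, for the same net points and with probability at least $1-2e^{-H_n}$,
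\[
\Big|\frac1n\sum_i\{\hat\psi_i-\psi(\epsilon_i)\}\Delta_i\Big|
\le2e_n\rho(g)\sqrt{H_n/n}+C\tau_nH_n/n=o_P(\delta_n^2).
\]
This proves (\ref{expansion}) on the net. Passing from $g$ to a nearest net point changes every term by $O(1/n)$, which is $o(\delta_n^2)$ because $H_n\ge\log n$. \qed

\subsection{Proof of Theorem \ref{th:upper}}

Put $f_h=K_h*f$. A fraction $j/m$ of the sets of size $j$ contain the index $1$. So the effective score of (\ref{loss}) is
\begin{equation}\label{score}
\psi_h(z)=-\frac d{dz}\int K_h(y-z)\,\Phi'\{f_h(y)\}\,dy=-\big[K_h*\{q(f_h)f_h'\}\big](z).
\end{equation}
We have $\int f'^2\le bI(f)<\infty$, and $f$ is uniformly continuous. Thus $f_h'\to f'$ in $L^2(\R)$ and $q(f_h)\to q(f)$ uniformly. Convolution with $K_h$ is a contraction of $L^2(\R)$ that converges strongly to the identity. It follows that $\psi_h\to-q(f)f'=\{1-p(f)\}s_f$ in $L^2(\R)$, and hence in $L^2(f)$. Since the efficiency is a squared correlation,
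\[
1-\eff(L_{p,h},f)\le\frac{\E\{s_f(\epsilon)-\psi_h(\epsilon)\}^2}{I(f)}
\ \longrightarrow\ \frac1{I(f)}\int p(f)^2\,\frac{f'^2}f=\int p^2d\mu_f .
\]
This is the claim. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Fix a small $\delta>0$. We choose, in this order, a polynomial $P$, a small $c>0$, a large integer $N$ and a large number $\Lambda$. None of them depends on the loss.

\emph{Step 1: the heights.} Let $\pi(dt)$ be the probability measure proportional to $t\,\mu(dt)$. The Bernstein polynomials of its quantile function map $[0,1]$ into $[a,a']$ and converge to that function almost everywhere. The corresponding measures $\mu'$ of Lemma~\ref{lem:key} thus converge weakly to $\mu$. By Lemma~\ref{lem:chr}, we can choose $P$ among these polynomials so that
\[
W_1(\mu',\mu)\le\delta,\qquad \lambda_m(\mu')\ge\lambda_m(\mu)-\delta .
\]
Let $t_i$ and $\xi_i$ be as in Lemma~\ref{lem:key}. Put $Z=\sum_i\xi_i^2/t_i$, and let $\hat\mu$ place mass $\xi_i^2/(t_iZ)$ at $t_i$ for each $i$. Take $N\ge N_0$ so large that the event
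\[
\mathcal E=\{Z\ge1,\ W_1(\hat\mu,\mu')\le\delta\}
\]
has probability at least $1-\delta$. This is possible by the law of large numbers.

\emph{Step 2: the densities.} Let $c<\min\{a/4,(b-a')/2\}$, and let $f_*\le b$ be a logistic density. In the region $\{f_*\le c\}$, choose $N$ disjoint intervals of length $1/(2Nb)$. Let $\chi_i$ be a smooth function with values in $[0,1]$ that is supported in the $i$th interval and equals $1$ on its middle half $J_i$. Let $w_i$ be a smooth function supported in $J_i$ with
\[
\int w_i=0,\qquad |w_i|\le c,\qquad \int w_i'^2=\Lambda .
\]
Such functions exist for every $\Lambda>0$, by taking enough oscillations. Define
\[
f_0=\Big(1-\sum_it_i\int\chi_i\Big)f_*+\sum_it_i\chi_i,\qquad f=f_0+\sum_i\xi_iw_i,
\]
and let $\Pi$ be the distribution of $f$.

The coefficient of $f_*$ lies in $[1/2,1]$, and $t_i-c\le f\le t_i+2c$ on $J_i$. Hence $f$ is a smooth positive density bounded by $b$. It is an affine function of $(t_1,\xi_1,\dots,t_N,\xi_N)$. The logistic score is bounded and the $\chi_i$ have compact support. So there is a constant $K$, not depending on $\Lambda$ or on the $t_i$ and $\xi_i$, such that
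\begin{equation}\label{dom}
f_*/2\le f\le Kf_*,\qquad |f_0'|\le Kf .
\end{equation}

\emph{Step 3: the spectrum.} Below, the constants in $O(c)$ depend only on $a$ and $b$. The terms $o(1)$ refer to $\Lambda\to\infty$ with all else fixed, and are uniform in the $t_i$ and $\xi_i$. By (\ref{dom}), the integral of $f'^2/f$ outside $\bigcup_iJ_i$ is at most $K^2$, and
\[
\frac1\Lambda\int_{J_i}\frac{f'^2}f=\{1+O(c)\}\frac{\xi_i^2}{t_i}+o(1).
\]
In particular $f\in\mcF_b$. Since $|f-t_i|\le2c$ on $J_i$, we obtain on $\mathcal E$ that
\begin{equation}\label{info}
I(f)=\{1+O(c)+o(1)\}\Lambda Z,\qquad W_1(\mu_f,\hat\mu)=O(c)+o(1).
\end{equation}
For $t\le a/2$, the set $\{f\le t\}$ does not meet any $J_i$. By (\ref{dom}) and the exponential tails of $f_*$,
\[
I(f)\,\mu_f((0,t])\le K^3\int_{\{f_*\le2t\}}f_*\le K't,
\]
where $K'$ does not depend on $\Lambda$. Part (i) follows when $\delta$ and $c$ are small and $\Lambda$ is large.

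\emph{Step 4: the efficiency.} Let $L$ be any loss of order $m$. By (\ref{dom}), the integrability condition after (\ref{eff}) holds either for all the densities constructed or for none. In the second case all the efficiencies are zero, so assume the first. Define
\[
Q_i=\Lambda^{-1/2}\int\psi_{L,f}(y)\,w_i'(y)\,dy
=m\Lambda^{-1/2}\int\partial_1L(y,y_2,\dots,y_m)\,w_i'(y)\prod_{j=2}^mf(y_j)\,dy\,dy_2\cdots dy_m .
\]
Since $f$ is affine in the $t_l$ and $\xi_l$, each $Q_i$ is a polynomial in these variables of total degree at most $m-1$. Its coefficients are absolutely convergent integrals, because $\chi_l$, $|w_l|$ and $|w_i'|$ are bounded by multiples of $f_*$.

Put $\bar\psi=\psi_{L,f}-\E\psi_{L,f}(\epsilon)$ and $\sigma^2=\int\bar\psi^2f$. We may assume $\sigma>0$. As $\int w_i'=0$, replacing $\psi_{L,f}$ by $\bar\psi$ does not change $Q_i$. Hence $Q_i^2\le\int_{J_i}\bar\psi^2$, and
\[
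\sigma^2\ge\sum_i(t_i-c)\int_{J_i}\bar\psi^2\ge(1-c/a)\sum_it_iQ_i^2 .
\]
Also, by (\ref{dom}),
\[
|\E\,\psi_{L,f}(\epsilon)s_f(\epsilon)|=\Big|\int\bar\psi f'\Big|
\le\Lambda^{1/2}\Big|\sum_i\xi_iQ_i\Big|+K\sigma .
\]
With probability at least $1-2\delta$, both $\mathcal E$ and (\ref{key}) hold. In that case,
\[
\eff(L,f)^{1/2}\le\Big\{\frac{1-\lambda_m(\mu)+2\delta}{1-c/a}\cdot\frac{\Lambda Z}{I(f)}\Big\}^{1/2}+\frac K{I(f)^{1/2}} .
\]
By (\ref{info}), the square of the right side is at most $1-\lambda_m(\mu)+\eta$ when $\delta\le\eta/4$ and $c$ are small and $\Lambda$ is large. This proves (ii). \qed

\subsection{Proof of Theorem \ref{th:main}}

The closure $\bar\mcM$ is compact and convex. The function $(p,\mu)\mapsto\int p^2d\mu$ is continuous, convex in $p$ and affine in $\mu$. By the minimax theorem \citep{sion1958},
\[
\inf_{p\in\mathbb P_m}\sup_{\mu\in\mcM}\int p^2d\mu=\max_{\mu\in\bar\mcM}\lambda_m(\mu)=:\lambda^* .
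\]
Since $\mcM$ is open, it contains a measure $\mu_0$ with infinite support. The map $p\mapsto\int p^2d\mu_0$ is coercive, so the infimum is attained. Theorem~\ref{th:upper}, applied to a minimizer, gives $\eff_m\{\mcF(\mcM)\}\ge1-\lambda^*$.

Let $\mcM_0$ consist of the members of $\mcM$ whose support lies in $(0,b)$. As $\mcM$ is open, $\mcM_0$ is dense in $\bar\mcM$. Let $\bar\mu$ attain $\lambda^*$. For $0<\delta<1$, the measure $(1-\delta)\bar\mu+\delta\mu_0$ lies in $\bar\mcM$. By Lemma~\ref{lem:chr}, $\lambda_m$ is continuous at this measure and is at least $(1-\delta)\lambda^*$ there. Hence $\sup_{\mcM_0}\lambda_m=\sup_{\mcM}\lambda_m=\lambda^*$.

Fix $\mu\in\mcM_0$. Choose $\eta<1/2$ so small that $\mcM$ contains the closed $W_1$-ball of radius $\eta$ about $\mu$, and take $\Pi$ from Theorem~\ref{th:lower}. For any sequence $(L_\ell)$, Fatou's lemma gives
\[
\Pi\Big\{\liminf_\ell\eff(L_\ell,f)>1-\lambda_m(\mu)+\eta\Big\}
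\le\liminf_\ell\Pi\{\eff(L_\ell,f)>1-\lambda_m(\mu)+\eta\}\le\eta .
\]
On the other hand, $\Pi\{\mcF(\mcM)\}\ge1-\eta>\eta$. So some $f\in\mcF(\mcM)$ has $\liminf_\ell\eff(L_\ell,f)\le1-\lambda_m(\mu)+\eta$. Letting $\eta\to0$ and optimizing over $\mu$ completes the proof. \qed

\subsection{Proofs of Corollaries \ref{cor:cheb} and \ref{cor:tail} and Proposition \ref{prop:mix}}

\begin{proof}[Proof of Corollary \ref{cor:cheb}]
Put $a=b/\kappa$. The set $\mcM=\{\mu:\mu([0,a])<\eta\}$ is convex, and it is open because $[0,a]$ is closed. By Chebyshev's extremal theorem, the minimum of $\max_{[a,b]}|p|$ over $\mathbb P_m$ is attained by $p^{\rm C}$ and equals $1/T$, where
\[
T=T_{m-1}\Big(\frac{\kappa+1}{\kappa-1}\Big)=\cosh\{2(m-1)\artanh\kappa^{-1/2}\}.
\]
Consider measures with mass just below $\eta$ at $0$ and the remaining mass at one point of $(a,b]$. They show that $\sup_{\mcM}\int p^2d\mu\ge\eta+(1-\eta)T^{-2}$ for every $p\in\mathbb P_m$. Equality holds for $p^{\rm C}$, since $|p^{\rm C}|\le1$ on $[0,a]$. Theorem~\ref{th:main} now gives $\eff_m(\mcF)=(1-\eta)(1-T^{-2})$, which is the stated value.
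\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
Put $t_0=b/m^2$. By (\ref{polys}), $0\le p^{\rm F}(t)\le\min(1,t_0/t)$ on $(0,b]$. Theorem~\ref{th:upper} gives (\ref{fejer}), and the integral there tends to zero by dominated convergence. For $f\in\mcF^\alpha$ and $\alpha<2$, this integral equals
\[
\int_{t_0}^\infty2t_0^2\,t^{-3}\mu_f((0,t])\,dt\le\frac{2C_0}{2-\alpha}\,m^{-2\alpha}.
\]

For the left inequality, let $\mu_\alpha$ have distribution function $(t/b)^\alpha$ on $[0,b]$, and let $\mu$ be $\mu_\alpha$ conditioned on $[a,b-a]$. Fix $C'\in(1,C_0)$. For small $a$, the distribution function of $\mu$ is continuous and at most $C'(t/b)^\alpha$. Weak convergence to $\mu$ implies uniform convergence of distribution functions. So, for small $\eta$, the first property in Theorem~\ref{th:lower}(i) gives $\mu_f((0,t])\le C_0(t/b)^\alpha$ for $t\ge a/2$. The second property gives the same bound for $t\le a/2$, because $\alpha\le1$. Thus $\Pi(\mcF^\alpha)\ge1-\eta$, and the last paragraph of the proof of Theorem~\ref{th:main} gives $1-\eff_m(\mcF^\alpha)\ge\lambda_m(\mu)$. Letting $a\to0$ and using Lemma~\ref{lem:chr},
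\[
1-\eff_m(\mcF^\alpha)\ge\lambda_m(\mu_\alpha)=\prod_{k=1}^{m-1}\Big(1+\frac\alpha k\Big)^{-2}
\ge e^{-2\alpha(1+\log m)}\ge(3m)^{-2\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mix}]
Write $f_t$ for the mixture density. The ratio of any two of these densities is bounded, so we may assume that the integrability condition after (\ref{eff}) holds for all of them. Then $\psi_{L,f_t}=\sum_{k=0}^{m-1}t^k\phi_k$ for fixed functions $\phi_k$. Efficiency one forces $s_{f_t}$ into the span of $1,\phi_0,\dots,\phi_{m-1}$, which has dimension at most $m+1$. Now
\[
s_{f_t}(y)=y\,\frac{c_t+\sigma^{-2}x(y)}{c_t+x(y)},\qquad c_t=\frac{1-t}t,
\]
where $x(y)$ is the ratio of the $N(0,\sigma^2)$ density to the $N(0,1)$ density and ranges over an interval. As rational functions of $x$, the fractions have distinct poles $-c_t$ with nonzero residues. So the scores are linearly independent. They are odd, and hence remain independent when the constant $1$ is added. At most $m$ of them can therefore lie in the span.
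\end{proof}

\subsection{Proof of Theorem \ref{th:net}}

(i) Let $D(g)=\hat\mcR_n(g)-\hat\mcR_n(g^*)$, $f_h=K_h*f\le b$ and $q_0=\min_{[0,b]}q>0$. Let $\Delta$ and $\Delta'$ be independent copies of $\Delta_g(\bX)$. By (\ref{pop}), the translation invariance of Lebesgue measure, and $\Phi''\ge q_0$ on $[0,b]$,
\begin{align*}
\E D(g)&=\int\big[\E\,\Phi\{f_h(y+\Delta)\}-\Phi\{\E f_h(y+\Delta)\}\big]dy\\
&\ge\frac{q_0}2\int\Var f_h(y+\Delta)\,dy
=\frac{q_0}4\,\E\|f_h(\cdot+\Delta-\Delta')-f_h\|_2^2 .
\end{align*}
The function $z\mapsto\|f_h(\cdot+z)-f_h\|_2^2/z^2$ is continuous and positive for $z\ne0$, since a density cannot be periodic. It tends to $\|f_h'\|_2^2>0$ as $z\to0$. As $|\Delta-\Delta'|\le4B$, it follows that $\E D(g)\ge c\rho(g)^2$ for some $c>0$. Taylor's theorem gives $\E D(g)\le C\rho(g)^2$, because the linear term has mean zero.

The contribution of one batch to $D(g)$ is bounded and has second moment at most $C\rho(g)^2$. Apply Lemma~\ref{lem:bern} on the net and use the Lipschitz continuity of $L$. With probability at least $1-2e^{-x}$, for all $g\in\mcG_n$,
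\[
|D(g)-\E D(g)|\le C\rho(g)\sqrt{\frac{H_n+x}n}+C\,\frac{H_n+x}n
\le\frac c2\rho(g)^2+C'\,\frac{H_n+x}n .
\]
Choose $g_0\in\mcG_n$ with $\rho(g_0)\le A_n+1/n$. On this event, $D(\hat g)\le D(g_0)+1/n$ implies $\rho(\hat g)^2\le C\{A_n^2+(H_n+x)/n\}$. Integration over $x$ proves (i).

(ii) By (\ref{score}), $\gamma=-\int\psi_hf'=\int q(f_h)f_h'^2>0$, so Theorem~\ref{th:meaning} applies. By (i), $\rho(\hat g)=O_P(\delta_n)$. Put $Z_n(g)=n^{-1}\sum_i\zeta_i\Delta_g(\bX_i)$. Then (\ref{expansion}) gives
\[
\rho(\hat g)^2-2Z_n(\hat g)\le A_n^2-2Z_n(g_0)+o_P(\delta_n^2).
\]
Here $Z_n(g_0)=O_P(\delta_n/\sqrt n)=o_P(\delta_n^2)$. On the set $\rho(g)\le(M+1)\delta_n$, the summands of $Z_n(g)$ have variance $V\rho(g)^2$ and are bounded by $C\tau_n\to0$. Bernstein's inequality with $x=H_n+\sqrt{H_n}$ and a union bound over the net give
\[
Z_n(\hat g)\le\rho(\hat g)\sqrt{2VH_n/n}+o_P(\delta_n^2).
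\]
Hence $\rho(\hat g)^2\le A_n^2+\rho(\hat g)\sqrt{8VH_n/n}+o_P(\delta_n^2)$. Solving this quadratic inequality gives (ii). \qed

\end{document}
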